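# The Exact Loss of Non-Cooperative Control for Identical Networked Controllers with Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Wang design distributed controllers for a networked control system by replacing a linear quadratic team problem with a game in which each controller pays only for its own input. We determine the worst-case loss caused by this replacement for $p\ge2$ controllers that have the same input matrix and effort weight, and known delays shorter than one sampling period. The loss is the ratio of the team cost at the feedback Nash equilibrium to the minimum team cost. The worst case is taken over all plants, weights, initial states and finite horizons.

If the delays are equal and the controllers use the team's state weights, the loss is an explicit algebraic number between $p-1$ and $p+1$. For $p=2$ it is $(26\sqrt{13}-89)/3\approx1.581$. Multiplying the controllers' state weights by $p/(2p-1)$ lowers it to $p^2/(2p-1)$, and no fixed positive multipliers do better. If any two delays differ, however slightly, the loss is infinite for all positive multipliers, even over stable plants. For two controllers with distinct delays, a double integrator with suitable weights has no feedback Nash equilibrium in pure strategies.

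## I. Introduction

When a feedback loop is closed over a network, each control signal reaches the plant after a delay. For one controller with a delay shorter than the sampling period, the optimal linear quadratic (LQ) design is classical [1]. Wang and Wang [2] considered several controllers, each with its own delay. They start from a team cost, pass to a non-cooperative game, and compute its feedback Nash equilibrium. The method was extended to random delays and packet losses in [3]. In the simulations of [2], the controllers are identical except for their delays. The equilibrium there beats a single controller, and its cost increases with the delays. No bound relates it to the optimum of the original team problem.

The worst-case ratio between an equilibrium cost and an optimal cost is known as the price of anarchy [4]. The closest earlier work is that of Başar and Zhu [5]. They characterize this ratio for scalar infinite-horizon LQ differential games, with parameter-dependent bounds and large-population approximations. Related results cover LQ mean field games [6], the price of stability of guaranteed-cost equilibria [7], and instance-specific losses in one-step games [8]. Symmetric scalar games in discrete time are analyzed in [9]. To our knowledge, the exact worst case over multivariable plants has not been determined for the game of [2], nor has its dependence on the delays.

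The qualitative cause of the loss is known. Fershtman and Nitzan [10] showed that feedback aggravates free riding, because a player who contributes less today expects the others to compensate tomorrow. Likewise, a common state cost with private effort costs gives a potential game in open loop, but in general not under state feedback [11]. Choosing the players' costs to minimize the price of anarchy is an established idea for static games [12].

This paper computes the loss for identical controllers and every vector of delays shorter than a sampling period. For equal delays, we prove a bound that is independent of the plant order and the horizon, and we match it with plants of order at most two. We also find how far the design can be improved by scaling the state weights, and the best scaling makes the controllers care *less* about the state. For unequal delays, we show that no finite bound exists. The trends in the simulations of [2] therefore do not hold in general: a second controller can raise the cost, and added delay can lower it by an arbitrarily large factor.

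Section II defines the model and the loss. Section III treats equal delays and Section IV treats unequal delays. Section V gives numerical values, and Section VI concludes.

## II. System Model and Problem Formulation

This section recalls the model of [2] for identical controllers and defines the quantity to be computed.

### A. Distributed Control System

Fix $p\ge2$, a sampling period $h>0$ and delays $\tau_1,\dots,\tau_p\in[0,h)$. The plant is

$$
\dot x(t)=A^cx(t)+B^c\sum_{i=1}^p u_i(t-\tau_i),
$$

where each input is held constant over a sampling period and is zero before time $0$. At the sampling instants,

$$
x(k+1)=\Phi x(k)+\sum_{i=1}^p\big[\Gamma_{i,0}u_i(k)+\Gamma_{i,1}u_i(k-1)\big],\qquad x(0)=x_0, \tag{1}
$$

with

$$
\Phi=e^{A^ch},\qquad \Gamma_{i,0}=\int_0^{h-\tau_i}e^{A^ct}B^c\,dt,\qquad \Gamma_{i,1}=\int_{h-\tau_i}^{h}e^{A^ct}B^c\,dt .
$$

At stage $k$, every controller knows $x(k)$ and all the inputs $u_j(k-1)$.

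### B. Problem Formulation

Let $Q,Q_N\succeq0$ and $R\succ0$, and write $|u|_R^2=u^\top Ru$. The state cost and the team cost are

$$
X=x(N)^\top Q_Nx(N)+\sum_{k=0}^{N-1}x(k)^\top Qx(k),\qquad
J=X+\sum_{i=1}^p\sum_{k=0}^{N-1}|u_i(k)|_R^2 . \tag{2}
$$

Let $J^*$ be the minimum of $J$. In the game, controller $i$ minimizes

$$
J_i=\lambda_iX+\sum_{k=0}^{N-1}|u_i(k)|_R^2 , \tag{3}
$$

where the multipliers $\lambda_i>0$ are fixed by the designer. These are problems (4) and (5) of [2], with $Q_i=\lambda_iQ$ and $Q_{i,N}=\lambda_iQ_N$. The natural choice, made explicitly in [3], is $\lambda_i=1$.

A *feedback Nash equilibrium* is a profile of pure feedback strategies from which no controller gains by deviating, whatever the starting stage and state [13]. It is found by backward induction. Once the later strategies are fixed and linear, each remaining cost is a strictly convex quadratic in the controller's own current input. The equilibria of that stage are then the solutions of the linear system of first-order conditions.

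An *instance* is a tuple $(A^c,B^c,Q,Q_N,R,x_0,N)$ of arbitrary dimensions. We call it *regular* if this linear system is nonsingular at every stage, as the algorithm of [2] requires. A regular instance has a unique feedback Nash equilibrium, whose team cost we denote by $J^e$.

For fixed $p$, $h$, delays and multipliers, the *loss* is the smallest $\rho\in[1,\infty]$ such that

$$
J^e\le\rho J^*\quad\text{for every regular instance.} \tag{4}
$$

Requiring $Q\succ0$ does not change $\rho$, because regularity is an open condition and both costs are continuous at a regular instance. The team optimum can be implemented with the same information as the equilibrium. Thus $\rho$ measures only the effect of replacing (2) by (3).

## III. Exact Loss for the Equal-Delay Case

In this section all delays equal some $\tau\in[0,h)$. We derive an upper bound, construct matching examples, and then evaluate the result in special cases. Unless stated otherwise, $\lambda_i=\lambda$ for all $i$.

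The state now depends only on the total input $v=\sum_iu_i$. Write $X(v)$ for the state cost and $E(v)=\sum_k|v(k)|_R^2$. A given total input is cheapest when it is shared equally, so the optimal cost of a team of $\ell$ controllers is

$$
J_\ell^*=\min_v\{X(v)+E(v)/\ell\},\qquad 1\le \ell\le p .
$$

Let $\rho_\ell(\lambda)$ be the smallest constant with $J^e\le\rho_\ell(\lambda)J_\ell^*$ for all instances. Then $\rho=\rho_p(\lambda)$, while $\ell=1$ gives the single-controller benchmark of [2]. Define

$$
\delta=\frac{p-1}{p},\qquad \alpha=\frac{(2p-1)\lambda}{p},\qquad \beta=\frac{(2p-1)\lambda}{\ell},
$$

and

$$
f(s)=\left(s^2+\frac{1-s^2}{\beta}\right)\left(1+(\alpha-1+\delta^2)\frac{1-s^2}{(1-\delta s)^2}\right),\qquad |s|\le1 . \tag{5}
$$

We will use the identities

$$
1-\delta^2=\frac{2p-1}{p^2},\qquad (s\pm\delta)^2+(1-\delta^2)(1-s^2)=(1\pm\delta s)^2 . \tag{6}
$$

### A. Derivation of the Upper Bound

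*1) Backward recursion.* In a symmetric continuous-time game, the coupled Riccati equations reduce to one equation with the coefficient $2p-1$; see, for example, [14]. In discrete time this reduction survives as an inequality.

**Lemma 1.** *With equal delays and equal multipliers, every instance is regular and all controllers apply the same input. The equilibrium total input $v^e$ satisfies*

$$
\lambda X(v^e)+\frac{E(v^e)}{p^2}\le \lambda X(v)+\frac{E(v)}{2p-1}\quad\text{for every input sequence }v. \tag{7}
$$

*Proof.* Let $z(k)=(x(k),v(k-1))$, and let $z^+$ denote the successor of $z$ under the total input $v$. Suppose that all controllers have the same remaining cost from stage $k+1$, given by a positive semidefinite quadratic form $V_{k+1}(z)$. This holds for $V_N(z)=\lambda x^\top Q_Nx$. Put

$$
F(z,v)=\lambda x^\top Qx+V_{k+1}(z^+).
$$

The first-order conditions at stage $k$ are

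$$
2Ru_i+\nabla_vF\Big(z,\sum_ju_j\Big)=0,\qquad i=1,\dots,p .
$$

They are also the stationarity conditions of the strictly convex quadratic $F(z,\sum_ju_j)+\sum_j|u_j|_R^2$. Hence they have a unique solution. It is linear in $z$, and all $u_i$ equal one vector $u$. The induction continues with $V_k(z)=F(z,pu)+|u|_R^2$.

Since $F$ is convex in $v$, every vector $v$ satisfies

$$
\begin{aligned}
F(z,v)+\frac{|v|_R^2}{2p-1}
&\ge F(z,pu)-2u^\top R(v-pu)+\frac{|v|_R^2}{2p-1}\\
&=V_k(z)+\frac{|v-(2p-1)u|_R^2}{2p-1}\ \ge\ V_k(z).
\end{aligned}
$$

Summing along the trajectory of an arbitrary input sequence shows that $V_0(z(0))$ is at most the right side of (7). The left side of (7) equals $V_0(z(0))$. ∎

*2) Reduction to the plane.* To obtain the sharp constant, we apply (7) to every mixture of the equilibrium input and the optimal input. Define

$$
\psi(v)=\left(\sqrt{\lambda X(v)},\ \sqrt{E(v)/(2p-1)}\right)\in\mathbb R^2 .
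$$

Each coordinate is a norm of an affine function of $v$, and is therefore convex. Let $v^*$ attain $J_\ell^*$, and write $\psi(v^e)=(a,b)$ and $\psi(v^*)=(a_*,b_*)$. Then

$$
\lambda J^e=a^2+\alpha b^2,\qquad \lambda J_\ell^*=a_*^2+\beta b_*^2 .
$$

We may assume $J^e>0$ and scale $x_0$ so that

$$
a^2+(1-\delta^2)b^2=1 . \tag{8}
$$

By (6), inequality (7) now says that $\|\psi(v)\|\ge1$ for all $v$.

For $\theta\in[0,1]$, the point $(1-\theta)\psi(v^e)+\theta\psi(v^*)$ dominates $\psi((1-\theta)v^e+\theta v^*)$ in both coordinates. So the whole segment from $(a,b)$ to $(a_*,b_*)$ lies outside the open unit disc. Let $(s,c)$ be the unit vector pointing to the point of this segment nearest to the origin. Then $s,c\ge0$, and the projection inequality for convex sets gives

$$
as+bc\ge1,\qquad a_*s+b_*c\ge1 . \tag{9}
$$

The second inequality and Cauchy–Schwarz give $1\le(a_*^2+\beta b_*^2)(s^2+c^2/\beta)$. Together with (8), this yields

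$$
\frac{J^e}{J_\ell^*}\le\left(s^2+\frac{c^2}{\beta}\right)\big(1+(\alpha-1+\delta^2)b^2\big). \tag{10}
$$

*3) The range of $b$.* By (8) and the first inequality in (9),

$$
(ac-bs)^2=a^2+b^2-(as+bc)^2\le\delta^2b^2 .
$$

Thus $b(s-\delta)\le ac\le b(s+\delta)$. Multiplying (8) by $c^2$ and using (6), we get

$$
b^2\ge\frac{c^2}{(1+\delta s)^2},\qquad\text{and}\qquad b^2\le\frac{c^2}{(1-\delta s)^2}\ \text{ if } s\ge\delta .
$$

The right side of (10) is affine in $b^2$. For $s\ge\delta$, it is therefore at most $\max\{f(-s),f(s)\}$.

For $s<\delta$, we use instead the bound $b^2\le1/(1-\delta^2)$ from (8). The right side of (10) is then at most the larger of $f(-s)$ and

$$
\left(s^2+\frac{1-s^2}{\beta}\right)\frac{\alpha}{1-\delta^2}.
$$

This expression is affine in $s^2$. It equals $p\ell/(2p-1)$ at $s=0$ and $f(\delta)$ at $s=\delta$. In both cases,

$$
\frac{J^e}{J_\ell^*}\le\max\left\{\frac{p\ell}{2p-1},\ \max_{|s|\le1}f(s)\right\}. \tag{11}
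$$

### B. Matching Examples

Both terms in (11) are approached by plants that are slow relative to the sampling period. Consider a system $\dot x=Ax+Bv$ with scalar input $v=\sum_iu_i$ on $[0,T]$. Let its state cost be

$$
x(T)^\top\bar Q_Tx(T)+\int_0^Tx^\top\bar Qx\,dt,\qquad \bar Q,\bar Q_T\succeq0,
$$

and let the effort of controller $i$ be $\int_0^Tu_i^2\,dt$. The associated Riccati equations are

$$
-\dot S_i=\lambda_i\bar Q+S_iBB^\top S_i+S_iA_S+A_S^\top S_i,\qquad S_i(T)=\lambda_i\bar Q_T, \tag{12}
$$

where $A_S=A-BB^\top\sum_jS_j$. The following discretization lemma allows unequal multipliers and is proved in Appendix A.

**Lemma 2.** *Suppose that (12) has a solution on $[0,T]$. For a fixed common delay $\tau$, put $\varepsilon=T/N$ and*

$$
A^c=\varepsilon A/h,\quad B^c=\varepsilon B/h,\quad Q=\varepsilon\bar Q,\quad Q_N=\bar Q_T,\quad R=\varepsilon .
$$

*These instances are regular for large $N$. As $N\to\infty$, $J^e$ converges to the continuous-time team cost of the feedbacks $u_i=-B^\top S_ix$. For every piecewise continuous $v$, the state cost and effort of the sequence $v(k\varepsilon)$ converge to those of $v$.*

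It therefore suffices to give continuous-time examples.

*1) A first-order plant under a constant load.* Fix $s\in(-1,1)$, and let $q=(1-s^2)/((2p-1)\lambda)$ and $\mathbf 1=(1,1)^\top$. Take

$$
A=\begin{pmatrix}s&1\\0&0\end{pmatrix},\quad
B=\begin{pmatrix}1\\0\end{pmatrix},\quad
\bar Q=\begin{pmatrix}q&0\\0&0\end{pmatrix},\quad
\bar Q_T=\frac{(1+s)\mathbf 1\mathbf 1^\top}{(2p-1)\lambda},\quad
x_0=\begin{pmatrix}s-\delta\\ \delta s-1\end{pmatrix}.
$$

Substitution shows that (12) is solved by

$$
S_i(t)=\frac{(1+s)\mathbf 1\mathbf 1^\top+(T-t)(1-s^2)\operatorname{diag}(0,1)}{2p-1}.
$$

The total feedback is $v=-(1+s)(x_1+x_2)/(1+\delta)$. At $x_0$ it equals $1-s^2$ and makes $\dot x=0$. The state therefore stays at $x_0$, and the team pays at the rate

$$
q(s-\delta)^2+\frac{(1-s^2)^2}{p}=q\big[(s-\delta)^2+\alpha(1-s^2)\big]. \tag{13}
$$

The rest points of the plant are the pairs $(x_1,v)$ with $sx_1+v=1-\delta s$. The minimum of $qx_1^2+v^2/\ell$ on this line is

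$$
\frac{q(1-\delta s)^2}{s^2+(1-s^2)/\beta}. \tag{14}
$$

A team of $\ell$ controllers can move $x_1$ to the minimizing rest point in unit time and hold it there. The cost of the move and the terminal costs do not depend on $T$. By (6), the ratio of (13) to (14) is $f(s)$. Letting first $N\to\infty$ and then $T\to\infty$ gives $\rho_\ell(\lambda)\ge f(s)$. By continuity this also holds at $s=\pm1$.

*2) An integrator with a terminal target.* Here the multipliers $\lambda_i>0$ are arbitrary. Take $A=0$, $B=1$, $\bar Q=0$, $\bar Q_T=\mu>0$ and $T=x_0=1$. Put $S=\sum_iS_i$ and $\Lambda=\sum_i\lambda_i$.

Equation (12) becomes $\dot S_i=S_i(2S-S_i)$. Backward in time the $S_i$ decrease and stay positive, so the solution exists on $[0,1]$. Since $\sum_iS_i^2\ge S^2/p$, we have $\dot S\le(1+\delta)S^2$, and hence

$$
\frac1{S(t)}\le\frac1{\Lambda\mu}+(1+\delta)(1-t).
$$

From $\dot x=-Sx$ we obtain

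$$
0<x(1)\le\big(1+(1+\delta)\Lambda\mu\big)^{-1/(1+\delta)} .
$$

As $\delta<1$, it follows that $\mu x(1)^2\to0$ when $\mu\to\infty$. Moreover, $\frac{d}{dt}(Sx^2)=-\sum_iu_i^2$. Therefore

$$
\liminf_{\mu\to\infty}\int_0^1\sum_iu_i^2\,dt=\liminf_{\mu\to\infty}\big(S(0)-\Lambda\mu x(1)^2\big)\ge\frac1{1+\delta}=\frac p{2p-1}.
$$

The input $v\equiv-1$ has zero state cost and costs a team of $\ell$ controllers $1/\ell$. Thus the worst-case ratio $J^e/J^*_\ell$ is at least $p\ell/(2p-1)$, whatever the multipliers.

Together with (11), the two examples prove the following result.

**Theorem 1.** *For every $p\ge2$, common delay $\tau\in[0,h)$, common multiplier $\lambda>0$ and $1\le\ell\le p$,*

$$
\rho_\ell(\lambda)=\max\left\{\frac{p\ell}{2p-1},\ \max_{|s|\le1}f(s)\right\}.
$$

*This value is approached by plants of order at most two with scalar inputs.*

### C. Special Cases

*1) The team's own weights.* For $\lambda=1$ and $\ell=p$, we have $\alpha=\beta=1+\delta$, and (5) simplifies to

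$$
f(s)=1+\frac{\delta^2(1-s)(1+s)^3}{(1+\delta)(1-\delta s)^2}.
$$

Since $f(\delta)=(1+\delta^3)/(1-\delta^2)>p^2/(2p-1)$, the second term in Theorem 1 is the larger one. On $(-1,1)$, the derivative $f'(s)$ has the sign of $\delta s^2-(2+\delta)s+1+\delta$. Hence

$$
\boxed{\ \rho_p(1)=1+\frac{\delta^2(1-s_*)(1+s_*)^3}{(1+\delta)(1-\delta s_*)^2},\qquad s_*=\frac{2+\delta-\sqrt{4-3\delta^2}}{2\delta}.\ } \tag{15}
$$

For $p=2$, this gives $s_*=(5-\sqrt{13})/2$ and $\rho_2(1)=(26\sqrt{13}-89)/3$.

For all $p$, we have $p-1<\rho_p(1)<p+1$. The lower bound follows from $f(\delta)=p-1+1/p$. For the upper bound, $(1-\delta s)^2\ge4\delta(1-\delta)(1-s)$ gives $f(s)-1\le2\delta/(1-\delta^2)<p$.

*2) The best multipliers.* For $\lambda=p/(2p-1)$ and $\ell=p$, we have $\alpha=\beta=1$. By (6),

$$
f(s)=1+\frac{\delta^2(1-s^2)}{(1-\delta s)^2}\le\frac1{1-\delta^2}=\frac{p^2}{2p-1}.
$$

The integrator example gives the same number as a lower bound for all multipliers. This proves the next result.

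**Theorem 2.** *With equal delays, the minimum of the loss over all $\lambda_1,\dots,\lambda_p>0$ is $p^2/(2p-1)$. It is attained at $\lambda_1=\dots=\lambda_p=p/(2p-1)$.*

*3) Comparison with a single controller.* Let $\lambda=1$ and $\ell=1$. Then $\rho_1(1)\ge f(\delta)=p-2+2/p$. For $p=2$,

$$
f(s)=\frac43-\frac{(2s^2+2s-3)^2}{3(2-s)^2},
$$

and the last term vanishes at $s=(\sqrt7-1)/2$. So two non-cooperative controllers can cost more than one optimal controller with the same delay, and the exact worst-case factor is $4/3$.

*4) The sum of the individual costs.* Efficiency in [5] is measured by a weighted sum of the $J_i$. With equal weights and $\lambda=1$, Lemma 1 bounds the equilibrium value of $\sum_iJ_i$ by

$$
p\min_v\Big\{X(v)+\frac{E(v)}{2p-1}\Big\}\le\frac{p^2}{2p-1}\min_v\Big\{pX(v)+\frac{E(v)}p\Big\}=\frac{p^2}{2p-1}\min\sum_iJ_i .
$$

The integrator example shows that this factor is also exact.

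## IV. Extension to Unequal Delays

With unequal delays, the state no longer depends on the total input alone. We show first that the loss is then infinite, and next that an equilibrium need not exist.

### A. Stable Plants with Multiple Controllers

Suppose that the delays take $d\ge2$ distinct values. Let group 2 consist of the controllers with the largest delay, and let group 1 contain the rest. Write $v_1,v_2$ for the total inputs of the groups, and $\Lambda_1,\Lambda_2$ for the sums of their multipliers.

Fix $N\ge2$ and $\omega>0$, and put $n=dN$. The plant consists of a cascade of first-order lags and one free state:

$$
\dot\xi_j=-\omega\xi_j+\xi_{j+1}\ \ (j<n),\qquad
\dot\xi_n=-\omega\xi_n+\sum_iu_i(t-\tau_i),\qquad \dot r=-\omega r,
$$

with $\xi(0)=0$ and $r(0)=1$.

The step response $g$ of an output $c^\top\xi$ satisfies $g(0)=0$ and $g'(t)=e^{-\omega t}\pi(t)$. Here $c\mapsto\pi$ is a linear bijection onto the polynomials of degree less than $n$. The numbers $mh-\tau_i$, for $1\le m\le N$, form $n$ distinct positive points. If $g$ vanishes at all of them, Rolle's theorem gives $\pi=0$. The values of $g$ at these points can therefore be prescribed freely by choosing $c$.

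The coefficient of $u_i(k-m)$ in the sampled output at stage $k$ is $g(h-\tau_i)$ for $m=1$. For $m\ge2$ it is $g(mh-\tau_i)-g((m-1)h-\tau_i)$. So the first $N$ coefficients can be assigned separately for each value of the delay. In particular, for every $L>0$ there are linear outputs $y_1=c_1^\top\xi-r$ and $y_2=c_2^\top\xi$ with

$$
y_1(k+1)=v_1(k)-r(k+1),\qquad y_2(k+1)=v_2(k)-Lv_1(k-1),\qquad 0\le k<N. \tag{16}
$$

Take $R=1$, and define $Q=Q_N$ by $x^\top Qx=y_1^2+L^2y_2^2$. The zero input costs $\sum_{k=0}^Nr(k)^2\le N+1$.

We claim that, in equilibrium, group 1 does not react to past inputs, while group 2 reacts at stage $k$ only to $v_1(k-1)$. Assume this for all stages after $k$. The first-order conditions of group 2 at stage $k$ are then

$$
u_i(k)+\lambda_iL^2\big(v_2(k)-Lv_1(k-1)\big)=0 .
$$

Summing them determines $v_2(k)$, and hence each $u_i(k)$, uniquely:

$$
v_2(k)=\frac{\Lambda_2L^3}{1+\Lambda_2L^2}\,v_1(k-1). \tag{17}
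$$

The resulting state penalty is $L^2y_2(k+1)^2=\nu\,v_1(k-1)^2$, where

$$
\nu=\frac{L^4}{(1+\Lambda_2L^2)^2}\le\Lambda_2^{-2}.
$$

For $k\le N-2$, the same formula applies at stage $k+1$, so the conditions of group 1 are

$$
u_i(k)+\lambda_i\big((1+\nu)v_1(k)-r(k+1)\big)=0 .
$$

They also have a unique solution, with

$$
v_1(k)=\frac{\Lambda_1\,r(k+1)}{1+\Lambda_1(1+\nu)}. \tag{18}
$$

At $k=N-1$, the same holds with $\nu$ replaced by $0$. This proves the claim. Starting from another state only adds free responses to (16), which do not affect the matrices of these linear systems. The instance is therefore regular.

As $L\to\infty$, equation (18) keeps $v_1(0)$ bounded away from zero. By (17), $J^e\ge v_2(1)^2/p\to\infty$. Group 1 obtains a bounded benefit while forcing an unbounded effort on group 2. We have proved the following.

**Theorem 3.** *Suppose that the delays are not all equal, and fix any positive multipliers and any $N\ge2$. There is an asymptotically stable plant of order at most $pN+1$, with scalar inputs and a fixed initial state, that has the following property. With $R=1$, suitable weights $Q=Q_N\succeq0$ give regular instances with arbitrarily large $J^e$, while the zero input costs at most $N+1$. In particular, $\rho=\infty$.*

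Now take $\lambda_i=1$ in these instances, and hold back the faster signals until all delays equal the largest one. Buffers of this kind are a standard way to remove delay variation [15]. By (15), the equilibrium cost then falls below $(p+1)(N+1)$. Thus increasing delays can reduce the cost by an arbitrarily large factor.

The jump between Theorems 1 and 3 concerns the worst case. For a fixed instance, $J^e$ is continuous in the delays near any equal-delay configuration.

### B. Second-Order Plants with Two Controllers

Let $p=N=2$ and $\lambda_1=\lambda_2=1$. Consider a second-order plant with scalar inputs and weights $R=1$, $Q=qI$, $Q_N=\mu I$. Suppose that $G=[\Gamma_{1,0}\ \ \Gamma_{2,0}]$ is invertible, and define

$$
H=G^{-1}\big(\Phi G+[\Gamma_{1,1}\ \ \Gamma_{2,1}]\big),\qquad
\Delta=1+H_{11}^2+H_{22}^2+H_{11}H_{22}\det H . \tag{19}
$$

With $u=(u_1,u_2)^\top$, equation (1) gives

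$$
x(1)=\Phi x_0+Gu(0),\qquad x(2)=G(\eta+u(1)),\qquad \eta=G^{-1}\Phi^2x_0+Hu(0).
$$

The last stage has the unique equilibrium $u(1)=-Z\eta$, where $Z=(I+\mu G^\top G)^{-1}\mu G^\top G$. At stage $0$, controller $i$ therefore minimizes

$$
u_i(0)^2+q\|x(1)\|^2+\eta^\top Z(I-Z)\eta+(Z\eta)_i^2 .
$$

The first-order conditions are $\mathcal Mu(0)+\mathcal Nx_0=0$, where

$$
\begin{aligned}
K&=H^\top Z(I-Z)+\operatorname{diag}\big((ZH)_{11},(ZH)_{22}\big)Z,\\
\mathcal M&=I+KH+qG^\top G,\\
\mathcal N&=KG^{-1}\Phi^2+qG^\top\Phi .
\end{aligned}
$$

Assume that $\Delta<0$. For $q=0$ and $\mu\to\infty$, we have $Z\to I$ and $\det\mathcal M\to\Delta$. Choose $\mu_1$ such that $\det\mathcal M<0$ at $q=0$, $\mu=\mu_1$.

For $q=0$, the matrix $[\mathcal M\ \ \mathcal N]$ has rank two for all $\mu$, since $\mathcal M-\mathcal N\Phi^{-2}GH=I$. Fix a sufficiently small $q>0$. By continuity and compactness, the rank is still two on $[0,\mu_1]$, and $\det\mathcal M$ is still negative at $\mu_1$.

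At $\mu=0$, we have $\det\mathcal M=\det(I+qG^\top G)>0$. Hence $\det\mathcal M$ vanishes at some $\mu_*\in(0,\mu_1)$. This zero is isolated because the determinant is rational in $\mu$.

At $\mu_*$, the rank condition shows that $\mathcal Nx_0$ lies outside the range of $\mathcal M$ for all $x_0$ outside a proper subspace. For such $x_0$, stage $0$ has no equilibrium. Moreover, $\|u(0)\|\to\infty$ as $\mu\to\mu_*$, since a bounded subsequence would produce a solution at $\mu_*$. The cost of the zero input stays bounded.

Appendix B verifies the assumptions for the double integrator, which completes the proof of our last result.

**Theorem 4.** *In the setting of this subsection, suppose that $G$ is invertible and $\Delta<0$. For every sufficiently small $q>0$, there is a $\mu_*>0$ at which no feedback Nash equilibrium exists, linear or nonlinear. For almost every $x_0$, $J^e/J^*\to\infty$ as $\mu\to\mu_*$. The assumptions hold for the double integrator with every $h>0$ and all distinct $\tau_1,\tau_2\in[0,h)$.*

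## V. Numerical Results

The numbers in this section are evaluations of the formulas above. They are not used in the proofs.

### A. A Generic System

The first example of [2] has

$$
A^c=\begin{pmatrix}0&1\\-3&-4\end{pmatrix},\qquad B^c=\begin{pmatrix}0\\1\end{pmatrix},\qquad h=0.05 .
$$

Take $\tau_1=0$ and $\tau_2=0.02$, which lie in the range simulated there. Then $H_{11}\approx5.556$, $H_{22}\approx-4.744$ and $\det H\approx2.862$, so $\Delta\approx-21$. The condition of Theorem 4 is thus met with this plant, sampling period and pair of delays. Only the horizon and the state weights differ from those in [2].

### B. Regulation Under a Constant Load

Take $p=2$, $\lambda=1$ and $s=0.7$ in the first example of Section III-B. The plant is $\dot x_1=0.7x_1-0.65+u_1+u_2$, with running cost $0.17x_1^2+u_1^2+u_2^2$. The long-run cost rate is about $0.137$ at the equilibrium, $0.109$ for one controller at its best rest point, and $0.0865$ for two cooperating controllers at theirs.

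The table lists the exact equal-delay loss, rounded to three decimals.

| $p$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| $\lambda=1$ | 1.581 | 2.436 | 4.298 | 9.169 |
| $\lambda=p/(2p-1)$ | 1.333 | 1.800 | 2.778 | 5.263 |

## VI. Conclusions

We have determined the worst-case loss of the non-cooperative design of [2] for identical controllers, finite horizons and known delays shorter than a sampling period. With equal delays the loss is given by (15), and the best fixed scaling of the state weights reduces it to exactly $p^2/(2p-1)$. With unequal delays it is infinite under every positive scaling. Buffering restores a finite guarantee, relative to the team optimum of the buffered system. It remains open to bound the loss in terms of both the delay mismatch and the conditioning of the plant and weights.

## Appendix A: Proof of Lemma 2

Write $\Gamma_0,\Gamma_1$ for the common input matrices, and let $\Gamma=\Phi\Gamma_0+\Gamma_1$. Then

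$$
\Phi=I+\varepsilon A+O(\varepsilon^2),\qquad \Gamma_0,\Gamma_1=O(\varepsilon),\qquad \Gamma=\varepsilon B+O(\varepsilon^2).
$$

The variable $w(k)=\Phi x(k)+\Gamma_1v(k-1)$ satisfies

$$
x(k+1)=w(k)+\Gamma_0v(k),\qquad w(k+1)=\Phi w(k)+\Gamma v(k). \tag{A-1}
$$

Charge the cost of $x(k+1)$ to stage $k$. We show by backward induction that the remaining cost of controller $i$ is a quadratic form $w(k)^\top P_i(k)w(k)$.

At stage $N-1$, the first-order conditions are

$$
\varepsilon u_i+\lambda_i\Gamma_0^\top\bar Q_T(w+\Gamma_0v)=0 .
$$

After division by $\varepsilon$, their matrix is $I+O(\varepsilon)$. The solution is unique, its gains are $O(1)$, and $P_i(N-1)=\lambda_i\bar Q_T+O(\varepsilon)$.

At stage $k\le N-2$, the conditions are

$$
\varepsilon u_i+\varepsilon\lambda_i\Gamma_0^\top\bar Q(w+\Gamma_0v)+\Gamma^\top P_i(k+1)(\Phi w+\Gamma v)=0 .
$$

Suppose that $P(k+1)=(P_i(k+1))_i$ lies within distance one of the compact solution curve of (12). After division by $\varepsilon$, the matrix is again $I+O(\varepsilon)$. Uniformly on this neighborhood,

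$$
u_i=-\big(B^\top P_i(k+1)+O(\varepsilon)\big)w,\qquad
P_i(k)=P_i(k+1)+\varepsilon\mathcal F_i(P(k+1))+O(\varepsilon^2), \tag{A-2}
$$

where $\mathcal F_i$ is the right side of the differential equation in (12).

The map $\mathcal F$ is Lipschitz on the neighborhood. Hence the errors $e_k=\max_i\|P_i(k)-S_i((k+1)\varepsilon)\|$ satisfy

$$
e_{N-1}\le C\varepsilon,\qquad e_k\le(1+C\varepsilon)e_{k+1}+C\varepsilon^2,
$$

with $C$ independent of $k$ and $N$. The discrete Gronwall inequality gives $e_k=O(\varepsilon)$ uniformly in $k$. For large $N$, the recursion therefore stays in the neighborhood, and every stage is nonsingular.

Substituting (A-2) into (A-1) and applying the same estimate forward in time shows that the states and inputs are within $O(\varepsilon)$ of their continuous-time counterparts. The terminal cost converges, and the running costs converge as Riemann sums.

For a fixed piecewise continuous $v$, the solution of (A-1) under the inputs $v(k\varepsilon)$ is, up to $O(\varepsilon)$, a Riemann sum for the variation-of-constants formula. It converges uniformly on $[0,T]$, which gives the last assertion. ∎

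## Appendix B: The Double Integrator

Let $A^c=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and $B^c=(0,1)^\top$. Put $s_i=1-\tau_i/h\in(0,1]$, and order the controllers so that $\sigma=s_1-s_2>0$. Then

$$
\Gamma_{i,0}=\begin{pmatrix}h^2s_i^2/2\\hs_i\end{pmatrix},\qquad
\Phi\Gamma_{i,0}+\Gamma_{i,1}=\begin{pmatrix}h^2(2s_i+1)/2\\h\end{pmatrix}.
$$

Thus $\det G=h^3s_1s_2\sigma/2\ne0$. With $a=1+2s_1-s_2$ and $b=1+2s_2-s_1$, equation (19) gives

$$
H_{11}=\frac a{s_1\sigma},\qquad H_{22}=-\frac b{s_2\sigma},\qquad \det H=\frac2{s_1s_2}.
$$

Since $as_2-bs_1=\sigma(s_1+s_2-1)$, we obtain

$$
(\sigma s_1s_2)^2\Delta=\sigma^2\big[(s_1s_2)^2+(s_1+s_2-1)^2\big]-2ab(1-s_1s_2). \tag{B-1}
$$

Now $a\ge1$, $b\ge2s_2>0$ and $1-s_1s_2\ge\sigma$. Also, $(s_1s_2)^2\le b/2$ and $|s_1+s_2-1|\le\min\{1,b\}$. The right side of (B-1) is therefore at most $\tfrac32b\sigma^2-2b\sigma$, which is negative because $0<\sigma<1$. ∎
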